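\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\tr}{tr}

\title{Preconditioned SGD Is Exactly Minimax:\\ Finite-Horizon Risk, Noise Floors, and Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Late-stage guarantees for preconditioned Stochastic Gradient Descent (SGD) come from a one-step descent inequality. They are used to rank preconditioners, although they are only upper bounds. We show that this argument loses nothing once the preconditioner is optimized. We assume a matrix upper bound on curvature, a matrix Polyak--\L ojasiewicz (PL) inequality with condition number at least two in every direction, and unbiased gradients with an affine covariance bound. The curvature bound is one-sided, so objectives may have concave kinks. For this class we determine the dimension-free minimax risk over \emph{all} randomized methods \emph{exactly}, for every number of queries. The risk is an iterate of an explicit scalar map, and SGD attains it with a closed-form, covariance-aware preconditioner. The lowest noise floor compatible with a given linear rate is expressed by a Bures--Wasserstein distance. The result is new already for scalar constants, where only the order of the risk was known. It extends to Kurdyka--\L ojasiewicz inequalities, and it gives the sharp leading constant for finding stationary points of smooth functions whose Hessian is bounded above.
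\end{abstract}

\section{Introduction}

The standard analysis of SGD takes a few lines. An upper bound on curvature controls the loss after one step, a moment bound controls the noise, and a PL inequality turns the gradient norm into an optimality gap \citep{bottou,karimi}. \citet{scott} carry out this analysis in the geometry of a symmetric positive definite (SPD) preconditioner $M$. For unbiased gradients, initial gap $\Delta$ and a small constant learning rate $\alpha$, their bounds take the form
\begin{equation}\label{eq:ratefloor}
\E[F(w_k)-F_*]\le C+(1-\theta)^{k-1}(\Delta-C),
\end{equation}
with rate $\theta=\alpha\hat\mu$ and noise floor $C=\alpha\hat LK/(2\hat\mu)$. Here $\hat L$, $\hat\mu$ and $K$ are the curvature, PL and noise constants in the $M$-geometry. They propose choosing $M$ to reduce the product of conditioning and noise, and they single out covariance-aware preconditioning as the next problem.

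A design rule read off an upper bound is only as good as the bound. The one-step argument is greedy and discards all past gradients. Momentum, averaging, larger batches or a learned preconditioner could therefore do better. Known lower bounds cannot decide this, since they leave unspecified constant factors. The question behind the design problem is the following: given what is known about curvature and noise, what is the smallest loss that any method can guarantee after $k$ stochastic gradients?

We answer it exactly. The optimal method is the preconditioned update
\begin{equation}\label{eq:psgd}
W_{t+1}=W_t-P_t\,g(W_t,\xi_t),
\end{equation}
with matrices $P_t$ that can be computed before the run. The parameter $W$ is a $d\times N$ matrix, as in a network layer, and curvature and noise are described by $d\times d$ matrices that need not commute. The case $d=1$ is the usual vector setting with a fixed metric.

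\paragraph{Main contributions}
\begin{enumerate}
\item \textbf{The exact risk at every horizon.} Optimizing the one-step bound and iterating it gives the minimax risk over all randomized methods (Theorem~\ref{thm:main}). For a fixed metric with $\hat L\ge2\hat\mu$ and variance at most $K+K_V\|\nabla F\|_{M^{-1}}^2$, the risk after $k$ queries equals $\Delta_{k+1}$, where
\begin{equation}\label{eq:scalar}
\Delta_1=\Delta,\qquad
\Delta_{t+1}=\Delta_t-\frac{2\hat\mu^2\Delta_t^2}{\hat L\,\bigl(K+2(1+K_V)\hat\mu\Delta_t\bigr)}.
\end{equation}
No use of memory or adaptivity lowers this number, in the transient phase or in the late stage.
\item \textbf{The rate--floor frontier.} We find all pairs $(\theta,C)$ for which some method can guarantee \eqref{eq:ratefloor}, and a fixed preconditioner that attains each optimal pair (Corollary~\ref{cor:frontier}).
\item \textbf{Smooth instances and stationary points.} The lower bound persists for $C^\infty$ objectives if the PL inequality is required only at the points a method visits (Theorem~\ref{thm:smooth}). It follows that $(2+o(1))L\Delta K/\epsilon^4$ queries are necessary and sufficient to find an $\epsilon$-stationary point when $\nabla^2F\preceq LI$ (Corollary~\ref{cor:stat}).
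\end{enumerate}

Two features of the model matter for exactness. The risk is dimension-free, and our hard instances need a very large width $N$. Also, curvature is bounded only from above, which is all that the standard analysis uses. Under a two-sided Lipschitz condition on the gradient the constants are different: already without noise, gradient descent then contracts faster than the standard analysis predicts \citep{abbas}.

\section{Related work}

Lower bounds for PL objectives have so far been statements about orders of growth. \citet{yue} proved that $\Omega((L/\mu)\log(1/\epsilon))$ exact gradients are necessary. \citet{masiha} and \citet{ou} proved the stochastic bound $\Omega(LK/(\mu^2\epsilon))$, with extensions to other \L ojasiewicz exponents and to heavy tails, respectively. \citet{arjevani} proved the bound $\Omega(L\Delta K/\epsilon^4)$ for stationary points, matching \citet{ghadimi}. These results hold up to constants on the smaller class of functions with Lipschitz gradients, so they neither imply ours nor follow from ours. \citet{drorishamir} give lower bounds specific to SGD. \citet{fatkhullin} show that their rates under Kurdyka--\L ojasiewicz inequalities are tight for the one-step recursion itself.

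Exact minimax values are known in deterministic smooth convex optimization \citep{drori,droritaylor}. \citet{grimmer} and \citet{condat} obtain exact bounds and optimal stepsizes for SGD and proximal SGD on convex problems. Classical efficiency results describe the limit $k\to\infty$ at a fixed nondegenerate minimizer \citep{polyak,amari}. We know of no earlier exact finite-horizon minimax risk for a nonconvex class with noisy gradients.

The interaction of a preconditioner with curvature and noise matrices is studied by \citet{thomas} and \citet{vary}, who also express curvature through a one-sided quadratic bound. Our row-wise matrix assumptions follow \citet{an}. Choosing steps by optimizing a one-step expectation is an established idea; see \citet{schaul} for learning rates and \citet{jiang} for matrix preconditioners. Our contribution is the converse, namely that no method improves on the greedy choice.

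The proof borrows two devices: hiding directions by a random rotation \citep{woodworth,carmon}, and revealing part of a gradient rarely but with a large weight \citep{arjevani}. Pairing a linear filter with a least favorable signal is in the spirit of \citet{pinsker}. The new ingredients are a tree of quadratics that replaces the usual chain, and an inequality showing that returning to an earlier point never pays.

\section{Minimax analysis of preconditioned SGD}

We first solve the one-step design problem and then show that its solution is optimal among all methods. Proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\subsection{The one-step design problem}

Fix SPD matrices $A,B,\Sigma\in\R^{d\times d}$ and constants $K_V\ge0$ and $\Delta>0$. Put $K_G=1+K_V$. For $U,W\in\R^{d\times N}$ write $\langle U,W\rangle=\tr(U^\top W)$ and $\|W\|_A^2=\langle W,AW\rangle$. Throughout the paper we assume
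\begin{equation}\label{eq:two}
A\succeq2B .
\end{equation}
Fix also a nondecreasing $1$-Lipschitz function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi>0$ elsewhere.

\paragraph{Curvature assumptions.}
The objective $F:\R^{d\times N}\to\R$ has a finite infimum $F_*$ and satisfies $F(0)-F_*\le\Delta$.

\begin{assumption}[Upper curvature]\label{as:curv}
There is a Borel map $\nabla F$ such that, for all $W,W'$,
\[
F(W')\le F(W)+\langle\nabla F(W),W'-W\rangle+\tfrac12\|W'-W\|_A^2 .
\]
\end{assumption}

\begin{assumption}[Gradient domination]\label{as:pl}
For all $W$, \ $\|\nabla F(W)\|_{B^{-1}}^2\ge2\varphi(F(W)-F_*)$.
\end{assumption}

Assumption~\ref{as:curv} says that $F-\frac12\|\cdot\|_A^2$ is concave. Such a function is differentiable almost everywhere, and $\nabla F$ is its gradient there. At a kink, $\nabla F$ is a supergradient. The PL inequality is the case $\varphi(\lambda)=\lambda$. A multiple of $\lambda^r$ with $r>1$, continued linearly for large $\lambda$, gives a Kurdyka--\L ojasiewicz inequality.

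\paragraph{Noise assumptions.}
Gradients are observed through a measurable oracle $g(W,\xi)$, with a fresh i.i.d.\ sample $\xi$ at each query.

\begin{assumption}[Affine covariance bound]\label{as:noise}
For all $W$, the error $\zeta=g(W,\xi)-\nabla F(W)$ satisfies
\[
\E_\xi[\zeta]=0,\qquad \E_\xi[\zeta\zeta^\top]\preceq\Sigma+K_V\nabla F(W)\nabla F(W)^\top .
\]
\end{assumption}

A \emph{problem} is a pair $(F,g)$ that meets these conditions. A \emph{method} chooses each $W_t$ as a measurable function of a random seed and the responses $g(W_j,\xi_j)$, $j<t$. After $k$ queries it outputs $W_{k+1}$. It may know $k$, $N$ and all the parameters above. The minimax risk is
\[
\mathcal R_k=\sup_N\ \inf_{\text{method}}\ \sup_{\text{problem}}\ \E[F(W_{k+1})-F_*].
\]

For any $P\in\R^{d\times d}$ define a rate and a noise cost by
\[
\theta(P)=\max\{\theta\in\R:\ P+P^\top-K_GP^\top AP\succeq\theta B^{-1}\},\qquad K(P)=\tr(P^\top AP\Sigma).
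\]
When $\theta(P)\ge0$, the three assumptions give the one-step bound
\begin{equation}\label{eq:onestep}
\E_\xi\bigl[F(W-Pg(W,\xi))\bigr]\le F(W)-\theta(P)\,\varphi(F(W)-F_*)+\tfrac12K(P).
\end{equation}
The design problem is to minimize $K(P)$ at a prescribed rate. To state its solution, put
\[
\hat\Sigma=A^{-1/2}\Sigma A^{-1/2},\qquad S=A^{1/2}B^{-1}A^{1/2},\qquad \theta_{\max}=\frac1{K_G\lambda_{\max}(S)}\le\frac12 .
\]
The Bures--Wasserstein distance between positive semidefinite matrices is defined by $d_{\rm BW}^2(U,V)=\tr U+\tr V-2\tr[(U^{1/2}VU^{1/2})^{1/2}]$. The next lemma is a constrained form of its Procrustes characterization \citep{bhatia}.

\begin{lemma}[Best preconditioner at a given rate]\label{lem:design}
No matrix has $\theta(P)>\theta_{\max}$. For $0\le\theta\le\theta_{\max}$, the unique minimizer of $K(P)$ subject to $\theta(P)\ge\theta$ is
\begin{equation}\label{eq:Ptheta}
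P_\theta=\frac1{K_G}A^{-1/2}\Bigl(I-\bigl[\hat\Sigma(I-K_G\theta S)\hat\Sigma\bigr]^{1/2}\hat\Sigma^{-1}\Bigr)A^{-1/2}.
\end{equation}
It has $\theta(P_\theta)=\theta$, and its noise cost is the convex nondecreasing function
\begin{equation}\label{eq:Kstar}
K_*(\theta)=\frac1{K_G^2}\,d_{\rm BW}^2\Bigl(\hat\Sigma,\ \hat\Sigma^{1/2}(I-K_G\theta S)\hat\Sigma^{1/2}\Bigr).
\end{equation}
\end{lemma}

Optimizing \eqref{eq:onestep} over the rate defines a gain $\G$, a map $\Psi$ and a sequence $(\Delta_t)$:
\begin{equation}\label{eq:Psi}
\G(x)=\max_{0\le\theta\le\theta_{\max}}\bigl\{\theta x-\tfrac12K_*(\theta)\bigr\},\qquad
\Psi(\lambda)=\lambda-\G(\varphi(\lambda)),\qquad
\Delta_1=\Delta,\quad\Delta_{t+1}=\Psi(\Delta_t).
\end{equation}

\subsection{The exact minimax risk}

\begin{theorem}[Exact minimax risk]\label{thm:main}
Suppose that $\varphi$ is convex. Then, for every $k\ge0$,
\[
\mathcal R_k=\Delta_{k+1}.
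\]
The risk is attained, for all $k$ at once, by \eqref{eq:psgd} with $W_1=0$ and $P_t=P_{\theta_t}$, where $\theta_t$ attains the maximum in $\G(\varphi(\Delta_t))$.
\end{theorem}

The upper bound is the usual descent argument. The substance is the converse, which holds in a stronger form and needs no convexity of $\varphi$.

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
For every $k\ge0$ and $\varepsilon\in(0,1)$ there is $N_0$ with the following property. For every $N\ge N_0$ and every method, there is a problem on which
\[
\mathbb P\bigl(F(W_{k+1})-F_*\ge\Delta_{k+1}-\varepsilon\bigr)\ge1-\varepsilon .
\]
The objective is a minimum of finitely many convex quadratics, and the noise satisfies $\zeta\zeta^\top\preceq\Sigma+K_V\nabla F\nabla F^\top$ for every sample.
\end{theorem}

The construction works as follows. At each loss level there is a least favorable value of the Gram matrix $\nabla F\nabla F^\top$. We split a gradient with this Gram matrix into many small components with hidden, orthogonal directions. One query reveals a random subset of them, and the best step along that subset lowers the loss by the gain in \eqref{eq:Psi}. The objective contains a separate branch for every possible subset. On that branch the unrevealed components are gone, and a fresh least favorable gradient has taken their place.

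The branches form a tree, and a method is free to go back to a node it has already queried. The key estimate (Lemma~\ref{lem:requery}) shows that $n$ queries at one node gain no more than $n$ greedy steps. This estimate is the reason for the constant $2$ in \eqref{eq:two}.

The kinks between branches are needed only to make Assumption~\ref{as:pl} hold everywhere. They can be smoothed on a set that the method is unlikely to visit.

\begin{theorem}[Smooth instances]\label{thm:smooth}
For every $k\ge0$, $\varepsilon\in(0,1)$, all sufficiently large $N$ and every method, there are $F\in C^\infty$ and $g$ that satisfy $F(0)-F_*\le\Delta$ and Assumptions~\ref{as:curv} and~\ref{as:noise}, such that with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] the inequality of Assumption~\ref{as:pl} holds at each of $W_1,\dots,W_{k+1}$;
\item[(ii)] $F(W_{k+1})-F_*\ge\Delta_{k+1}-\varepsilon$.
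\end{enumerate}
\end{theorem}

\subsection{Design criteria}

In this subsection $\varphi(\lambda)=\lambda$. Call a pair $(\theta,C)\in(0,1)\times[0,\infty)$ \emph{achievable} if, for all $\Delta$, $k$ and $N$, some method guarantees \eqref{eq:ratefloor} on every problem.

\begin{corollary}[Rate--floor frontier]\label{cor:frontier}
The pair $(\theta,C)$ is achievable if and only if
\[
\theta\le\theta_{\max}\qquad\text{and}\qquad C\ge\frac{K_*(\theta)}{2\theta}.
\]
In that case \eqref{eq:psgd} achieves it with the fixed preconditioner $P_\theta$, which does not depend on $\Delta$, $k$ or $N$.
\end{corollary}

\begin{corollary}[Late-stage constant]\label{cor:late}
Let $s_1,\dots,s_d$ be the eigenvalues of $\hat\Sigma$, and write $S$ in a corresponding orthonormal eigenbasis. Then
\[
\lim_{k\to\infty}k\,\mathcal R_k=\frac V2,\qquad V=\sum_{i,j=1}^d\frac{2s_is_j}{s_i+s_j}\,S_{ij}^2 .
\]
\end{corollary}

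The optimal preconditioner has a simple reading. By Lemma~\ref{lem:dual},
\[
P_{\theta_t}=A^{-1}\,\Gamma_t(K_G\Gamma_t+\Sigma)^{-1},
\]
where $\Gamma_t$ is a least favorable Gram matrix at level $\Delta_t$. The update first applies a Wiener filter to the stochastic gradient and then takes a Newton step for the upper model. The two factors need not commute, so $P_{\theta_t}$ need not be symmetric.

\section{Diagnostic examples}

The following cases can be evaluated in closed form. The first two concern the PL inequality.

\subsection{A fixed metric}

For $w\in\R^N$ and an SPD matrix $M$, put $W=(M^{1/2}w)^\top$. Curvature, PL and noise bounds in the $M$-geometry become our assumptions with $d=1$ and $(A,B,\Sigma)=(\hat L,\hat\mu,K)$. In Lemma~\ref{lem:dual} the only feasible Gram matrix is $\Gamma=2\hat\mu x$. Theorem~\ref{thm:main} then gives the recursion \eqref{eq:scalar}, attained by
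\[
w_{t+1}=w_t-\alpha_tM^{-1}g(w_t,\xi_t),\qquad \alpha_t=\frac{2\hat\mu\Delta_t}{\hat L(K+2K_G\hat\mu\Delta_t)} .
\]
In the late stage $\mathcal R_k\sim\hat LK/(2\hat\mu^2k)$. When only these constants are known, the product of conditioning and noise identified by \citet{scott} therefore governs every method. The leading constant in their bound for harmonic stepsizes is at best $2\hat LK/\hat\mu^2$, four times the minimax value.

\subsection{Noise that is not aligned with curvature}

Given $A$, $B$ and $\Sigma$, a metric $M$ has constants $\hat L=\lambda_{\max}(M^{-1}A)$, $\hat\mu=\lambda_{\min}(M^{-1}B)$ and $K=\tr(M^{-1}\Sigma)$. At a fixed rate, the floor in \eqref{eq:ratefloor} is proportional to $\hat LK/\hat\mu^2$. This ratio does not change when $M$ is rescaled, so we may take $\hat\mu=1$. Then $M^{-1}\succeq B^{-1}$, and both $\hat L$ and $K$ are smallest at $M=B$. Thus $M=B$ minimizes the product criterion whatever the covariance is.

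The covariance can matter a great deal. With $\kappa\ge2$ and $\mathbf 1=(1,1)^\top$, take
\[
B=I,\qquad A=\begin{pmatrix}\kappa&0\\0&2\end{pmatrix},\qquad \Sigma=\mathbf 1\mathbf 1^\top+\kappa^{-1}I,\qquad P=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
\]
The best value of $\hat LK/\hat\mu^2$ is $2\kappa+2$. The matrix $P$ sends the dominant noise direction to the direction of low curvature. It has $\theta(\alpha P)=2\alpha-O(\alpha^2)$ and $K(\alpha P)=(10+4/\kappa)\alpha^2$. By \eqref{eq:expansion}, $V\le12$ for every $\kappa$.

\subsection{Stationary points}

\begin{corollary}\label{cor:stat}
Let $d=1$ and $\Sigma=K$. Consider $C^\infty$ objectives with $\nabla^2F\preceq LI$ and $F(0)-F_*\le\Delta$, under Assumption~\ref{as:noise} alone. Let $k(\epsilon)$ be the least number of queries with which $\E\|\nabla F\|^2\le\epsilon^2$ can be guaranteed at the output in every dimension. Then
\[
\Bigl(1-\frac{\epsilon^2}{L\Delta}\Bigr)k_\epsilon\le k(\epsilon)\le\lceil k_\epsilon\rceil,\qquad k_\epsilon=\frac{2L\Delta\,(K+K_G\epsilon^2)}{\epsilon^4}.
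\]
\end{corollary}

\section{Conclusion}

Under the inequalities that the standard analysis of SGD uses, the optimized one-step bound is the exact minimax risk at every horizon. The design of an optimal method therefore reduces to the design of a preconditioner, and \eqref{eq:Ptheta} solves that problem.

Several questions remain open. We do not determine the exact risk under two-sided curvature bounds, at a fixed width, or when \eqref{eq:two} fails. The optimal method also uses $A$, $B$ and $\Sigma$. Theorem~\ref{thm:main} gives a precise benchmark for measuring the cost of estimating them during training.

\begin{thebibliography}{99}\small

\bibitem[Abbaszadehpeivasti et~al.(2023)]{abbas}
H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. \emph{Optimization Letters}, 17, 2023.

\bibitem[Amari(1998)]{amari}
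S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10(2), 1998.

\bibitem[An et~al.(2025)]{an}
K.~An, Y.~Liu, R.~Pan, Y.~Ren, S.~Ma, D.~Goldfarb, and T.~Zhang. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Bhatia et~al.(2019)]{bhatia}
R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expositiones Mathematicae}, 37(2), 2019.

\bibitem[Bottou et~al.(2018)]{bottou}
L.~Bottou, F.~E. Curtis, and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2), 2018.

\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

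\bibitem[Condat and Richt\'arik(2026)]{condat}
L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem[Drori(2017)]{drori}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39, 2017.

\bibitem[Drori and Shamir(2020)]{drorishamir}
Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem[Drori and Taylor(2022)]{droritaylor}
Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68, 2022.

\bibitem[Fatkhullin et~al.(2022)]{fatkhullin}
I.~Fatkhullin, J.~Etesami, N.~He, and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. In \emph{NeurIPS}, 2022.

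\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Grimmer and Shen(2026)]{grimmer}
B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem[Jiang and Xiao(2026)]{jiang}
T.~Jiang and L.~Xiao. Second-moment stochastic approximation methods. arXiv:2609.36600, 2026.

\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Masiha et~al.(2026)]{masiha}
S.~Masiha, N.~Kiyavash, and P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions. arXiv:2606.28278, 2026.

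\bibitem[Ou and Wang(2026)]{ou}
W.~Ou and X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--\L ojasiewicz objectives. arXiv:2609.03990, 2026.

\bibitem[Pinsker(1980)]{pinsker}
M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16(2), 1980.

\bibitem[Polyak and Juditsky(1992)]{polyak}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4), 1992.

\bibitem[Schaul et~al.(2013)]{schaul}
T.~Schaul, S.~Zhang, and Y.~LeCun. No more pesky learning rates. In \emph{ICML}, 2013.

\bibitem[Scott et~al.(2026)]{scott}
M.~Scott, T.~Xu, Z.~Tang, A.~Pichette-Emmons, Q.~Ye, Y.~Saad, and Y.~Xi. Design criteria for SGD preconditioners: Local conditioning, noise floors, and basin stability. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2511.19716.

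\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem[Thomas et~al.(2020)]{thomas}
V.~Thomas, F.~Pedregosa, B.~van Merri\"enboer, P.-A. Manzagol, Y.~Bengio, and N.~Le Roux. On the interplay between noise and curvature and its effect on optimization and generalization. In \emph{AISTATS}, 2020.

\bibitem[Vary et~al.(2026)]{vary}
S.~Vary, T.~Farghly, I.~Kuzborskij, and P.~Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem[Yue et~al.(2023)]{yue}
P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. In \emph{COLT}, 2023.

\end{thebibliography}

\appendix
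\part*{Appendix}

\section{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm, and $\Psi^n$ for the $n$-fold iterate of $\Psi$.

The substitution $W\mapsto A^{1/2}W$ multiplies gradients by $A^{-1/2}$. It replaces $(A,B^{-1},\Sigma,P)$ by $(I,S,\hat\Sigma,A^{1/2}PA^{1/2})$ and leaves $\theta(P)$, $K(P)$ and $\mathcal R_k$ unchanged. In the proofs we therefore assume, unless stated otherwise, that
\[
A=I,\qquad\hat\Sigma=\Sigma,\qquad S=B^{-1}\succeq2I .
\]

\section{Mathematical preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:design}}

Put $R=I-K_GP$. Then $K_G(P+P^\top-K_GP^\top P)=I-R^\top R$, so
\[
\theta(P)\ge\theta\iff R^\top R\preceq I-K_G\theta S,\qquad K_G^2K(P)=\tr\bigl((I-R)\Sigma(I-R)^\top\bigr).
\]
The constraint is infeasible for $\theta>\theta_{\max}$. It is jointly convex in $(R,\theta)$, and the objective is strictly convex. Hence the minimizer is unique, and the optimal value is convex and nondecreasing in $\theta$.

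Let $Y=[\Sigma(I-K_G\theta S)\Sigma]^{1/2}$. The matrix $R_\theta=Y\Sigma^{-1}$ corresponds to $P_\theta$, and $R_\theta^\top R_\theta=I-K_G\theta S$. Thus $\theta(P_\theta)=\theta$. The objective at $R_\theta$ equals $\tr\Sigma+\tr((I-K_G\theta S)\Sigma)-2\tr Y$, which gives \eqref{eq:Kstar}.

It remains to prove optimality. Let $\theta<\theta_{\max}$. Since the square root is operator monotone, $0\prec Y\preceq\Sigma$. Therefore $X=\Sigma Y^{-1}\Sigma-\Sigma\succeq0$. The convex function
\[
R\mapsto\tr\bigl((I-R)\Sigma(I-R)^\top\bigr)+\tr\bigl(X(R^\top R-I+K_G\theta S)\bigr)
\]
is at most the objective on the feasible set and equals it at $R_\theta$. Its gradient $2RX-2(I-R)\Sigma$ vanishes at $R_\theta$, because $R_\theta X=\Sigma-Y=(I-R_\theta)\Sigma$. So $R_\theta$ is optimal. The case $\theta=\theta_{\max}$ follows because the optimal value is nondecreasing and \eqref{eq:Kstar} is continuous. \qed

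\medskip
By \eqref{eq:Psi}, $\G$ is nondecreasing and $\frac12$-Lipschitz, with $\G(0)=0$. Consequently,
\begin{equation}\label{eq:mono}
\Psi\text{ is nondecreasing and $1$-Lipschitz, and }\lambda/2\le\Psi(\lambda)\le\lambda .
\end{equation}

\subsection{The least favorable Gram matrix}

We state the next lemma for general $A$.

\begin{lemma}\label{lem:dual}
Let $D(\Gamma)=\frac12\tr\bigl(A^{-1}\Gamma(K_G\Gamma+\Sigma)^{-1}\Gamma\bigr)$. For $x\ge0$,
\[
\G(x)=\min\{D(\Gamma):\ \Gamma\succeq0,\ \tr(B^{-1}\Gamma)=2x\}.
\]
If $\Gamma$ attains this minimum and $\theta$ attains the maximum in \eqref{eq:Psi}, then $P_\theta=A^{-1}\Gamma(K_G\Gamma+\Sigma)^{-1}$. Moreover, $\G(cx)\ge c^2\G(x)$ for $0\le c\le1$.
\end{lemma}

\begin{proof}
The continuous function
\[
\mathcal J(P,\Gamma)=\tfrac12\tr\bigl((P+P^\top-K_GP^\top AP)\Gamma\bigr)-\tfrac12K(P)
\]
is concave in $P$ and affine in $\Gamma$, and $\Gamma$ ranges over a compact convex set. Under these conditions $\sup_P\min_\Gamma\mathcal J=\min_\Gamma\sup_P\mathcal J$ \citep{sion}.

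On the left, $\min_\Gamma\mathcal J=\theta(P)x-\frac12K(P)$. A matrix with $\theta(P)<0$ does no better than $P=0$, so Lemma~\ref{lem:design} shows that the left side is $\G(x)$, attained at $P_\theta$. On the right, $\mathcal J(\cdot,\Gamma)$ has the unique maximizer $A^{-1}\Gamma(K_G\Gamma+\Sigma)^{-1}$, with value $D(\Gamma)$. This proves the formula for $\G$. The optimal pair is a saddle point, which gives the formula for $P_\theta$.

Finally, $(cK_G\Gamma+\Sigma)^{-1}\succeq(K_G\Gamma+\Sigma)^{-1}$ gives $D(c\Gamma)\ge c^2D(\Gamma)$. Minimizing over $\Gamma$ proves the last claim.
\end{proof}

For each level $\lambda>0$, fix a minimizer $\Gamma$ in Lemma~\ref{lem:dual} with $x=\varphi(\lambda)$. Let $o_i$ be orthonormal eigenvectors of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$, with eigenvalues $\gamma_i\ge0$, and put $e_i=\Sigma^{1/2}o_i$. Then
\[
\Sigma=\sum_ie_ie_i^\top,\qquad\Gamma=\sum_i\gamma_ie_ie_i^\top .
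\]
Define
\[
p(\gamma)=\frac{\gamma}{1+K_G\gamma},\qquad p_i=p(\gamma_i),\qquad v_i=\tfrac12\gamma_i|e_i|^2 .
\]
The function $p$ is increasing and $1$-Lipschitz, with values in $[0,1)$. We call $(\Gamma,e_i,\gamma_i,p_i,v_i)$ the \emph{data at level $\lambda$}. Since $A=I$ and $S\succeq2I$,
\begin{equation}\label{eq:data}
\sum_iv_ip_i=D(\Gamma)=\G(\varphi(\lambda)),\qquad \sum_iv_i=\tfrac12\tr\Gamma\le\tfrac14\tr(S\Gamma)=\tfrac12\varphi(\lambda).
\end{equation}

\subsection{Repeated queries}

In the hard instance, $v_i$ is the decrease in loss available along $e_i$, and each query reveals a random fraction $p_i$ of it.

\begin{lemma}[Repeating a query does not beat greedy steps]\label{lem:requery}
For all $\lambda>0$ and $n\ge0$, the data at level $\lambda$ satisfy
\[
y_n:=\lambda-\sum_iv_i\bigl(1-(1-p_i)^n\bigr)\ \ge\ \Psi^n(\lambda).
\]
\end{lemma}

\begin{proof}
Put $x=\varphi(\lambda)$, $b_i=1-(1-p_i)^n$ and $z=\sum_iv_ib_i=\lambda-y_n$. By \eqref{eq:data}, $0\le z\le x/2$. Since $\varphi$ is $1$-Lipschitz, $\varphi(y_n)\ge x-z$. Lemma~\ref{lem:dual} gives
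\[
\G(\varphi(y_n))\ge(1-z/x)^2\G(x)\ge(1-2z/x)\sum_iv_ip_i .
\]
The numbers $b_i$ are ordered in the same way as the $p_i$, so $\sum_{i,j}v_iv_j(p_i-p_j)(b_i-b_j)\ge0$. Together with \eqref{eq:data}, this yields
\[
z\sum_iv_ip_i\le\Bigl(\sum_iv_i\Bigr)\sum_iv_ip_ib_i\le\frac x2\sum_iv_ip_ib_i .
\]
Combining the two displays,
\[
\G(\varphi(y_n))\ge\sum_iv_ip_i(1-b_i)=y_n-y_{n+1}.
\]
Thus $y_{n+1}\ge\Psi(y_n)$. The claim follows from $y_0=\lambda$ and \eqref{eq:mono}.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{The hard instance}

Fix $k$ and $\varepsilon$, and put $\lambda_0=\Delta_{k+1}/2>0$. Choose $\eta>0$ so small that, with $\delta=\eta(2\Delta+\tr\Sigma)$,
\begin{equation}\label{eq:eta}
(k+1)\delta\le\lambda_0/2,\qquad k\delta+\eta\le\varepsilon,\qquad3\eta\le\varepsilon .
\end{equation}
Let $m=\lceil(k+1)d/\eta^3\rceil$. We will then choose a small $\tau\in(0,1/8]$, next a small $\rho>0$, and finally a large $N$. Constants in $O(\cdot)$ may depend on everything fixed so far. They do not depend on $\tau$, $\rho$, $N$, $W$ or the directions $u_a$ introduced below.

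\paragraph{The tree.}
A \emph{component} is an index $a$ that carries a vector $h_a\in\R^d$. Each node $\nu$ has a set $I_\nu$ of \emph{inherited} components and a set $O_\nu$ of \emph{own} components. The sets $O_\nu$ of different nodes are disjoint. The \emph{level} of $\nu$ is
\[
\lambda_\nu=\Delta-\frac12\sum_{a\in I_\nu}|h_a|^2 .
\]
The root has $I_\nu=\varnothing$. The tree grows by two rules.
\begin{itemize}
\item If $\lambda_\nu\ge\lambda_0$, the node is \emph{internal}. Take the data at level $\lambda_\nu$. For each $i\le d$, the node owns $m$ components of \emph{type} $i$, numbered $1,\dots,m$, each with $h_a=\sqrt{(\gamma_i+\eta)/m}\;e_i$. For every nonempty $J\subseteq O_\nu$, it has one child with inherited set $I_\nu\cup J$.
\item If $\lambda_\nu<\lambda_0$, the node is a \emph{leaf}. It owns one component, whose vector is specified in \eqref{eq:leaf}.
\end{itemize}
Each edge lowers the level by at least $\eta\lambda_{\min}(\Sigma)/(2m)$, so the tree is finite. Let $n_*$ be its total number of components. At an internal node,
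\begin{equation}\label{eq:gram}
\sum_{a\in O_\nu}h_ah_a^\top=\Gamma+\eta\Sigma .
\end{equation}
By \eqref{eq:data} and \eqref{eq:eta}, half the trace of this matrix is at most $\lambda_\nu/2+\lambda_0/4$. Hence every node has level at least $\lambda_0/4$. For the own component $a$ of a leaf $\nu$, choose any vector with
\begin{equation}\label{eq:leaf}
\tfrac12|h_a|^2=\Delta+\tfrac12\tau^2|I_\nu|-\frac1{2(1-\tau)}\sum_{b\in I_\nu}|h_b|^2 .
\end{equation}
The right side is $\lambda_\nu+O(\tau)$, which is positive for small $\tau$.

\paragraph{The objective.}
Let $(u_a)$ be orthonormal vectors in $\R^N$, one for each component, and write $w_a=Wu_a\in\R^d$. For each node $\nu$ and signs $s\in\{\pm1\}^{I_\nu\cup O_\nu}$, define the \emph{piece}
\begin{equation}\label{eq:piece}
q_{\nu,s}(W)=\Delta+\frac12\|W\|^2-\sum_{a\in I_\nu\cup O_\nu}s_ah_a^\top w_a+\frac\tau2\sum_{a\in I_\nu}\bigl(\tau-|w_a|^2\bigr).
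\end{equation}
The last sum favors inheriting a component exactly when $W$ has moved along its direction. Add the \emph{outer piece} $q_\infty(W)=4\Delta+\frac38\|W\|^2$.

Let $F$ be the minimum of all pieces. Let $\nabla F(W)$ be the gradient of the first piece, in a fixed order, that attains the minimum. The Hessian of each piece \eqref{eq:piece} lies between $(1-\tau)I$ and $I$, and that of $q_\infty$ is $\frac34I$. Therefore Assumption~\ref{as:curv} holds. Choosing the best signs at the root gives
\begin{equation}\label{eq:root}
F(W)\le\Delta+\tfrac12\|W\|^2 .
\end{equation}

Call a piece $q$ \emph{nearly active} at $W$ if $q(W)\le F(W)+\tau^3$. The tolerance is needed only for Theorem~\ref{thm:smooth}.

\begin{lemma}\label{lem:active}
The following hold for all sufficiently small $\tau$. Let $q$ be nearly active at $W$.
\begin{enumerate}
\item[(a)] If $q\ne q_\infty$, then $\|W\|=O(1)$.
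\item[(b)] If $q$ belongs to an internal node $\nu$, then $q(W)\ge\lambda_\nu-O(\sqrt\tau)$ and
\[
\nabla q(W)\nabla q(W)^\top\succeq\Gamma+\eta\Sigma-O(\sqrt\tau)I,
\]
where $\Gamma$ is taken from the data at level $\lambda_\nu$.
\item[(c)] If $q=q_\infty$ or $q$ belongs to an internal node, then $q(W)>0$ and $\|\nabla q(W)\|_S^2\ge2\varphi(q(W)+2\tau^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $q(W)\ge\frac7{16}\|W\|^2-O(1)\|W\|$ and $q(W)\le4\Delta+\frac38\|W\|^2+\tau^3$.

(b) Let $q=q_{\nu,s}$, and consider the child of $\nu$ with $J=O_\nu$. Keep the signs $s$ on its inherited components, and choose signs on its own components so that $s_ah_a^\top w_a\ge0$. The value of this piece at $W$ is at most $q(W)+\frac\tau2\sum_{a\in O_\nu}(\tau-|w_a|^2)$. It is also at least $F(W)\ge q(W)-\tau^3$. Hence
\begin{equation}\label{eq:small}
\sum_{a\in O_\nu}|w_a|^2\le dm\tau+2\tau^2 .
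\end{equation}
Put $Z=\sum_{a\in I_\nu}s_ah_au_a^\top$ and $H=\sum_{a\in O_\nu}s_ah_au_a^\top$. Completing the square in \eqref{eq:piece} and using (a) and \eqref{eq:small},
\begin{equation}\label{eq:local}
q(W)=\lambda_\nu+\tfrac12\|W-Z\|^2+O(\sqrt\tau),\qquad
\nabla q(W)=(W-Z)-H-\tau\sum_{a\in I_\nu}w_au_a^\top .
\end{equation}
This proves the first claim. For $a\in O_\nu$ we have $\nabla q(W)u_a=w_a-s_ah_a$, so
\[
\nabla q(W)\nabla q(W)^\top\succeq\sum_{a\in O_\nu}(w_a-s_ah_a)(w_a-s_ah_a)^\top .
\]
The second claim now follows from \eqref{eq:gram} and \eqref{eq:small}.

(c) For an internal node, positivity follows from (b). By \eqref{eq:small},
\[
\langle W-Z,SH\rangle=\sum_{a\in O_\nu}s_aw_a^\top Sh_a=O(\sqrt\tau).
\]
By \eqref{eq:gram}, $\|H\|_S^2=2\varphi(\lambda_\nu)+\eta\tr(S\Sigma)$. Then \eqref{eq:local}, $S\succeq2I$ and the Lipschitz property of $\varphi$ give
\begin{align*}
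\|\nabla q(W)\|_S^2&\ge2\varphi(\lambda_\nu)+2\|W-Z\|^2+\eta\tr(S\Sigma)-O(\sqrt\tau),\\
2\varphi(q(W)+2\tau^3)&\le2\varphi(\lambda_\nu)+\|W-Z\|^2+O(\sqrt\tau).
\end{align*}
The claim follows for small $\tau$.

If $q=q_\infty$, then \eqref{eq:root} gives $\|W\|^2\ge24\Delta-8\tau^3$. Since $\|\nabla q(W)\|_S^2\ge\frac98\|W\|^2$, for small $\tau$ we get
\[
\|\nabla q(W)\|_S^2-2q(W)\ge\tfrac38\|W\|^2-8\Delta\ge\Delta-3\tau^3\ge4\tau^3 .
\]
This suffices because $\varphi(\lambda)\le\lambda$.
\end{proof}

Now let $q$ be a piece of a leaf. Minimizing \eqref{eq:piece} separately in each $w_a$ and using \eqref{eq:leaf} shows that $\min q=0$. By strong convexity, $\|\nabla q\|_S^2\ge4(1-\tau)q\ge2\varphi(q)$ everywhere. Together with Lemma~\ref{lem:active}(c), this shows that $F\ge0$. The tree has a leaf, so $F_*=0$. Hence Assumption~\ref{as:pl} holds at every point, and $F(0)-F_*\le\Delta$ by \eqref{eq:root}.

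\paragraph{The oracle.}
The sample $\xi$ is a uniformly random permutation of $\{1,\dots,m\}$. We define a response $g_q(W,\xi)$ for every piece $q$. For the outer piece and for pieces of leaves, $g_q=\nabla q$. At an internal node $\nu$, put
\[
\pi_i=\frac{\lceil m\,p(\gamma_i+2\eta)\rceil}m\in(0,1],\qquad\text{so that}\qquad p(\gamma_i+2\eta)\le\pi_i\le p_i+3\eta .
\]
The own component of type $i$ and number $j$ is \emph{selected} if $\xi(j)\le m\pi_i$. Writing $i(a)$ for the type of $a$, the response for $q=q_{\nu,s}$ is
\begin{equation}\label{eq:oracle}
g_q(W,\xi)=W-\sum_{a\in I_\nu}(s_ah_a+\tau w_a)u_a^\top-\sum_{a\in O_\nu\text{ selected}}\frac{s_ah_au_a^\top}{\pi_{i(a)}} .
\end{equation}
The oracle returns $g_q(W,\xi)$ for the piece $q$ that defines $\nabla F(W)$. The next lemma shows that Assumption~\ref{as:noise} holds.

\begin{lemma}\label{lem:oracle}
Let $\tau$ be sufficiently small and let $q$ be nearly active at $W$. Then $\zeta=g_q(W,\xi)-\nabla q(W)$ has mean zero, and $\zeta\zeta^\top\preceq\Sigma+K_V\nabla q(W)\nabla q(W)^\top$ for every $\xi$.
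\end{lemma}

\begin{proof}
Only internal nodes need an argument. If $\chi_a$ is the indicator that $a$ is selected, then
\[
\zeta=\sum_{a\in O_\nu}\bigl(1-\chi_a/\pi_{i(a)}\bigr)s_ah_au_a^\top,
\]
which has mean zero. Exactly $m\pi_i$ components of type $i$ are selected, the $u_a$ are orthonormal, and $1/\pi_i-1\le K_V+1/(\gamma_i+2\eta)$. Therefore
\[
\zeta\zeta^\top=\sum_i(\gamma_i+\eta)\Bigl(\frac1{\pi_i}-1\Bigr)e_ie_i^\top
\preceq\Sigma+K_V(\Gamma+\eta\Sigma)-\sum_i\frac\eta{\gamma_i+2\eta}\,e_ie_i^\top .
\]
The last sum is positive definite and does not depend on $\tau$. There are finitely many nodes, so for small $\tau$ it absorbs the error term in Lemma~\ref{lem:active}(b).
\end{proof}

From now on, fix $\tau$ small enough for the statements above, and so small that Lemma~\ref{lem:active}(b) gives
\begin{equation}\label{eq:value}
q(W)-3\tau^3\ge\lambda_\nu-\eta .
\end{equation}

\subsection{What a method can learn}

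Fix a method. Draw the orthonormal family $(u_a)$ uniformly at random, independently of the seed and the samples.

The \emph{label} of a query is the pair $(q,\xi)$, where $q$ stands for the name $(\nu,s)$ or $\infty$ of the piece used in the response. The number $\Lambda$ of possible labels does not depend on $N$. A label \emph{exposes} the components whose directions appear in the formula for its response:
\begin{itemize}
\item $I_\nu$ and the selected components, if $\nu$ is internal;
\item $I_\nu\cup O_\nu$, if $\nu$ is a leaf;
\item none, for the outer piece.
\end{itemize}
Let $E_t$ be the set exposed by the first $t-1$ labels. Call $\nu$ \emph{accessible at time $t$} if $I_\nu\subseteq E_t$. Inherited sets grow along each path from the root, so
\begin{equation}\label{eq:closed}
O_\nu\cap E_t\ne\varnothing\quad\Longrightarrow\quad\nu\text{ is accessible at time }t .
\end{equation}
Call $W_t$ \emph{typical} if $|W_tu_a|\le\rho\|W_t\|$ for all $a\notin E_t$.

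For any fixed sequence of $t-1$ labels, we can run the method on the responses $g_q(\cdot,\xi)$ that these labels prescribe, whether or not the pieces attain the minimum. Call the resulting $W_t$ a \emph{simulated query}. The actual $W_t$ is the simulated query for the actual labels.

\begin{lemma}\label{lem:typical}
For every $\rho>0$ there is $N_0$, independent of the method, such that for $N\ge N_0$ all simulated queries with $t\le k+1$ are typical with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Fix a label sequence. Then $E_t$ is deterministic, and the simulated query is a function of the seed and $(u_b)_{b\in E_t}$. Given these variables, each $u_a$ with $a\notin E_t$ is uniform on the unit sphere of a subspace of dimension at least $N-n_*$. The conditional mean of $|W_tu_a|^2$ is thus at most $\|W_t\|^2/(N-n_*)$. By Markov's inequality and a union bound over label sequences and components, the failure probability is at most
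\[
\frac{(k+1)\Lambda^kn_*}{\rho^2(N-n_*)} . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:accessible}
Let $\rho$ be sufficiently small. If $W_t$ is typical and a piece of $\nu$ is nearly active at $W_t$, then $\nu$ is accessible at time $t$.
\end{lemma}

\begin{proof}
Suppose that $q_{\nu,s}$ is nearly active and $\nu$ is not accessible. Let $\sigma$ be the last accessible node on the path from the root to $\nu$, and let $J\subseteq O_\sigma$ define the next node on that path. By \eqref{eq:closed}, no later node on the path has an exposed own component.

Let $\nu'$ be the child of $\sigma$ defined by $J\cap E_t$, or $\sigma$ itself if this set is empty. Then
\[
I_{\nu'}=(I_\nu\cup O_\nu)\cap E_t\subsetneq I_\nu .
\]
Let $q'$ be a piece of $\nu'$ that has the signs $s$ on $I_{\nu'}$, and signs with $s_ah_a^\top w_a\ge0$ on $O_{\nu'}$. By \eqref{eq:piece},
\[
q_{\nu,s}(W_t)-q'(W_t)\ge\frac{\tau^2}2-\sum_{a\notin E_t}\Bigl(|h_a||w_a|+\frac\tau2|w_a|^2\Bigr)\ge\frac{\tau^2}2-O(\rho).
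\]
The last step uses typicality and Lemma~\ref{lem:active}(a). For small $\rho$ the right side exceeds $\tau^3$, a contradiction.
\end{proof}

Fix such a $\rho$ and let $N\ge N_0$. Say that a query \emph{visits} $\nu$ if its response uses a piece of $\nu$.

Consider a visit to an internal node. Let $f$ and $f'$ be the fractions of its own components of type $i$ that are unexposed before and after the visit. Given the directions, the seed and the earlier samples, $m(f-f')$ is hypergeometric, with mean $m\pi_if$ and variance at most $m/4$. By Chebyshev's inequality and a union bound, with probability at least $1-kd/(4m\eta^2)\ge1-\eta$ we have
\begin{equation}\label{eq:fraction}
f'\ge(1-\pi_i)f-\eta\ge(1-p_i)f-4\eta
\end{equation}
for every such visit and every type.

Let $\Omega$ be the event that \eqref{eq:fraction} and the conclusion of Lemma~\ref{lem:typical} both hold. Then $\mathbb P(\Omega)\ge1-2\eta$.

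\begin{lemma}\label{lem:levels}
On $\Omega$, every node $\nu$ that is accessible at a time $t\le k+1$ satisfies $\lambda_\nu\ge\Delta_t-(t-1)\delta$. In particular, it is internal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:accessible}, every visited node is already accessible. A component can therefore be exposed for the first time only during a visit to the node that owns it.

We use strong induction on $t$. The claim holds for the root, which is the only accessible node at time $1$. Let $\nu$ be another node accessible at time $t$, and let $\sigma$ be its parent. The nonempty set $I_\nu\setminus I_\sigma\subseteq O_\sigma$ is exposed, so $\sigma$ was visited $n\ge1$ times before time $t$. The first visit took place no later than time $t-n$. Hence $\sigma$ is accessible at time $t-n$, and
\begin{equation}\label{eq:parent}
\lambda_\sigma\ge\Delta_{t-n}-(t-n-1)\delta .
\end{equation}

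Take the data at level $\lambda_\sigma$. The own components of $\sigma$ of type $i$ have total weight $\frac12\sum_a|h_a|^2=v_i+\frac\eta2|e_i|^2$. By \eqref{eq:fraction}, the exposed fraction of them is at most $1-(1-p_i)^n+4n\eta$. Using $\sum_iv_i\le\Delta/2$ and $\sum_i|e_i|^2=\tr\Sigma$, we obtain
\[
\lambda_\nu\ge\lambda_\sigma-\sum_iv_i\bigl(1-(1-p_i)^n\bigr)-2n\eta\Delta-\tfrac\eta2\tr\Sigma\ \ge\ \Psi^n(\lambda_\sigma)-n\delta .
\]
The second inequality is Lemma~\ref{lem:requery}. By \eqref{eq:mono} and \eqref{eq:parent}, the right side is at least $\Delta_t-(t-1)\delta$. Finally, \eqref{eq:eta} gives $\Delta_t-(t-1)\delta\ge2\lambda_0-k\delta\ge\lambda_0$, so $\nu$ is internal.
\end{proof}

\subsection{Proofs of main theorems}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

For every orthonormal family $(u_a)$, the pair $(F,g)$ is a problem of the stated form, with $F_*=0$. Work on $\Omega$, and consider the piece that attains $F(W_{k+1})$. If it is the outer piece, then $F(W_{k+1})\ge4\Delta\ge\Delta_{k+1}$. Otherwise, by Lemmas~\ref{lem:accessible} and~\ref{lem:levels}, it belongs to an internal node of level at least $\Delta_{k+1}-k\delta$. Then \eqref{eq:value} and \eqref{eq:eta} give
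\[
F(W_{k+1})\ge\Delta_{k+1}-k\delta-\eta\ge\Delta_{k+1}-\varepsilon .
\]
Since $\mathbb P(\Omega)\ge1-\varepsilon$ on average over $(u_a)$, the same bound holds for at least one fixed family. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

The gap is nonnegative, so letting $\varepsilon\to0$ in Theorem~\ref{thm:lower} gives $\mathcal R_k\ge\Delta_{k+1}$.

For the upper bound, write $G=\nabla F(W)$. Assumption~\ref{as:noise} gives $\E[gg^\top]\preceq K_GGG^\top+\Sigma$. By Assumption~\ref{as:curv},
\[
\E_\xi[F(W-Pg)]\le F(W)-\tfrac12\bigl\langle G,(P+P^\top-K_GP^\top AP)G\bigr\rangle+\tfrac12K(P),
\]
and Assumption~\ref{as:pl} yields \eqref{eq:onestep}. The function $\lambda\mapsto\lambda-\theta_t\varphi(\lambda)$ is concave and nondecreasing. If $\E[F(W_t)-F_*]\le\Delta_t$, Jensen's inequality therefore gives
\[
\E[F(W_{t+1})-F_*]\le\Delta_t-\theta_t\varphi(\Delta_t)+\tfrac12K_*(\theta_t)=\Delta_{t+1}.
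\]
Induction on $t$ completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:smooth}}

List the pieces as $q_1,\dots,q_r$. Draw offsets $b$ uniformly from $[0,\tau^3]^r$, independently of everything else. For $0<\beta\le\tau^3$, let $\omega$ be a $C^\infty$ probability density supported in $[0,\beta]^r$, and define
\[
F_b(W)=\int\min_j\bigl(q_j(W)+b_j+y_j\bigr)\,\omega(y)\,dy .
\]
This is a mollified minimum evaluated at a polynomial map, so $F_b\in C^\infty$. The function $F_b-\frac12\|\cdot\|^2$ is an average of minima of concave functions, so Assumption~\ref{as:curv} holds. Also $F\le F_b\le F+2\tau^3$, and hence $0\le\inf F_b\le2\tau^3$.

Call $W$ \emph{regular} if the numbers $q_j(W)+b_j$ differ pairwise by more than $\beta$. At a regular point, let $q$ be the piece with the smallest of these numbers. It is nearly active, and $F_b-q$ is constant near $W$. Let the oracle return $g_q(W,\xi)$ at regular points and $\nabla F_b(W)$ elsewhere. Assumption~\ref{as:noise} holds by Lemma~\ref{lem:oracle}.

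Neither the pieces nor the simulated queries depend on $b$. The probability that some simulated query is not regular is therefore at most $2(k+1)\Lambda^kr^2\beta/\tau^3$. Choose $\beta$ so that this is at most $\eta$. When all simulated queries are regular, induction on $t$ shows that each actual $W_t$ is a simulated query. The arguments for \eqref{eq:fraction} and Lemma~\ref{lem:levels} then apply unchanged, because they need only that the responding piece be nearly active.

Thus, with probability at least $1-3\eta\ge1-\varepsilon$, every $W_t$ with $t\le k+1$ is regular, and its piece $q$ is either the outer piece or a piece of an internal node of level at least $\Delta_t-(t-1)\delta$. At such a point $\nabla F_b=\nabla q$ and
\[
q(W_t)-3\tau^3\le F_b(W_t)-\inf F_b\le q(W_t)+2\tau^3 .
\]
Lemma~\ref{lem:active}(c) gives (i), and \eqref{eq:value} gives (ii). By averaging, we can fix $(u_a)$ and $b$.

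The initial gap of $F_b$ is at most $\Delta+2\tau^3$. To bring it below $\Delta$, put $\varepsilon'=\min\{\varepsilon,\Delta\}/2$. Run the construction with $(\Delta-\varepsilon',\varepsilon')$ in place of $(\Delta,\varepsilon)$ and with $2\tau^3\le\varepsilon'$. By \eqref{eq:mono}, $\Psi^k(\Delta-\varepsilon')-\varepsilon'\ge\Delta_{k+1}-\varepsilon$. \qed

\subsection{Proofs of the corollaries}

\subsubsection{Proof of Corollary~\ref{cor:frontier}}

Iterating \eqref{eq:onestep} with $P=P_\theta$ gives \eqref{eq:ratefloor} with $C=K_*(\theta)/(2\theta)$, and hence with any larger $C$.

Conversely, suppose that $(\theta,C)$ is achievable. Theorem~\ref{thm:main} for one query gives $\Delta-\G(\Delta)\le(1-\theta)\Delta+\theta C$ for every $\Delta>0$. Hence
\[
\theta C\ge\sup_{x\ge0}\{\theta x-\G(x)\}.
\]
Extend $K_*$ by $0$ on $(-\infty,0)$ and by $+\infty$ on $(\theta_{\max},\infty)$. Then $K_*/2$ is a closed convex function. Its conjugate is $\G$ on $[0,\infty)$ and $+\infty$ elsewhere. A closed proper convex function equals its biconjugate, so the supremum is $K_*(\theta)/2$. This forces $\theta\le\theta_{\max}$ and $C\ge K_*(\theta)/(2\theta)$. \qed

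\subsubsection{Proof of Corollary~\ref{cor:late}}

Work in a basis where $\Sigma=\operatorname{diag}(s_i)$. Let $T=\Sigma-Y$, with $Y$ as in the proof of Lemma~\ref{lem:design}. The square root is smooth near $\Sigma^2$, so $T=O(\theta)$ as $\theta\to0$. Expanding $Y^2=\Sigma^2-K_G\theta\,\Sigma S\Sigma$ gives
\[
T_{ij}=K_G\theta\,\frac{s_is_j}{s_i+s_j}S_{ij}+O(\theta^2).
\]
Since $K_G^2K_*(\theta)=\tr(T\Sigma^{-1}T)=\frac12\sum_{i,j}T_{ij}^2(s_i^{-1}+s_j^{-1})$, we obtain
\begin{equation}\label{eq:expansion}
K_*(\theta)=\tfrac14V\theta^2+O(\theta^3).
\end{equation}
In particular, $K_*(\theta)>0$ for $\theta>0$, so the maximizer in \eqref{eq:Psi} tends to $0$ with $x$. It follows that $\G(x)=(2/V+o(1))x^2$ as $x\to0$, and that $\G(x)>0$ for $x>0$. Hence $\Delta_t\to0$ and $1/\Delta_{t+1}-1/\Delta_t\to2/V$. \qed

\subsubsection{Proof of Corollary~\ref{cor:stat}}

Here we keep the original scaling $A=L$. Put $c_\epsilon=\Delta/k_\epsilon=\epsilon^4/(2L(K+K_G\epsilon^2))$.

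For the upper bound, run SGD from $0$ with $\alpha=\epsilon^2/(L(K+K_G\epsilon^2))$, and let $a=\alpha-LK_G\alpha^2/2>0$. Summing the descent inequality over $k$ steps gives
\[
\frac ak\sum_{t=1}^k\E\|\nabla F(W_t)\|^2-\frac{L\alpha^2K}2\le\frac\Delta k .
\]
Also $a\epsilon^2-L\alpha^2K/2=c_\epsilon$. For $k\ge k_\epsilon$, a uniformly chosen iterate therefore has $\E\|\nabla F\|^2\le\epsilon^2$.

For the lower bound, suppose that $k<(1-\epsilon^2/(L\Delta))k_\epsilon$, that is, $\Delta-kc_\epsilon>\epsilon^2/L$. By continuity the same inequality holds for some $\epsilon'>\epsilon$. Take $B=L/2$ and $\varphi(\lambda)=\min\{\lambda,\epsilon'^2/L\}$. By Lemma~\ref{lem:dual}, $\G(\varphi(\lambda))\le\G(\epsilon'^2/L)=c_{\epsilon'}$. Hence $\Delta_{k+1}\ge\Delta-kc_{\epsilon'}>\epsilon'^2/L$.

Apply Theorem~\ref{thm:smooth} with a small $\varepsilon$. With probability at least $1-\varepsilon$, the output has gap at least $\epsilon'^2/L$ and satisfies $\|\nabla F\|^2\ge L\varphi(F-F_*)=\epsilon'^2$. Thus $\E\|\nabla F\|^2\ge(1-\varepsilon)\epsilon'^2>\epsilon^2$ once $\varepsilon$ is small enough. \qed

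\end{document}
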